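\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf Carryover Removes the Product-Rate Condition in the Cumulative Marginal Mean Model above a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In mobile health studies, a treatment often keeps acting after it is delivered. The cumulative marginal mean model of Guo, Cai, Wang and Zeng describes this through effects $\beta_1,\dots,\beta_T$ and a discount factor $\gamma$. Their double machine learning estimator is asymptotically normal if, at every time point, the nuisance estimators lie in Donsker classes and the product of their errors is $o_p(n^{-1/2})$. We show that carryover makes most of these requirements unnecessary. The conditions we add do not involve the confounders. For fixed $T$, the product rate is needed at the last time point only, and no Donsker condition is needed. If the product rate holds at all times, our asymptotic variance is never larger than theirs and can be smaller by the factor $\sum_{j=0}^{T-t}\gamma^{2j}$. For arbitrary $T$, $\gamma<1$ and nuisance errors $r_\pi$ and $r_h$, the structure-agnostic minimax rate for $\beta_t$ is
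\[
n^{-1/2}+r_\pi r_h\min(1,\gamma_*/\gamma)^{T-t},\qquad \gamma_*=\frac{1-2p}{2-2p}<\frac12,
\]
where $p$ is the positivity constant of the treatment sequence. Above the threshold $\gamma_*$, a follow-up of order $\log n$ occasions gives root-$n$ normal inference without using the confounders at all. At or below the threshold, the product rate cannot be improved by any amount of follow-up.
\end{abstract}

\section{Introduction}

Mobile health (mHealth) studies record treatments and outcomes on the same person many times. The effect of a treatment may differ between people and between occasions, and part of it may persist into later measurements. In observational studies, the decision to take treatment also depends on the person's current state, which affects the outcome too. Adjusting for this state requires regressions on symptom and sensor variables, and the accuracy of these regressions is hard to verify.

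\citet{guo2025} introduced the cumulative marginal mean (CUMM) model for such data. The treatment at time $t$ has a linear effect with coefficient $\beta_{0t}$, which is then discounted by a factor $\gamma$ at each later occasion. They estimate $\beta_{0t}$ from the outcome at time $t$ by double machine learning \citep[DML,][]{chernozhukov2018}. Their Theorem~1 gives joint asymptotic normality for a fixed horizon $T$ and known $\gamma$. It assumes, at every time point, that the propensity score and outcome regression are estimated within Donsker classes and that the product of the two errors is $o_p(n^{-1/2})$.

A product-rate condition also appears in other methods for sequential treatments when the propensity score is unknown. Examples are the cross-fitted g-estimator of \citet{lewis2020} for structural nested mean models \citep{robins1994}, and the estimators of \citet{shi2025} and \citet{cheng2026} for causal excursion effects \citep{boruvka2018}. In the structure-agnostic framework of \citet{balakrishnan2023}, where only the sizes of the nuisance errors are known, \citet{jin2025} proved that DML is rate optimal for the partially linear model with one binary treatment. Recent work obtains smaller remainders from further information about the learners \citep{gu2026a,gu2026b,hu2026} or from higher-order corrections \citep{chernozhukov2026}. These remainders still depend on how well functions of the confounders can be approximated. None of these results lets the remainder shrink with the length of follow-up.

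In this paper we show that in the CUMM model it does shrink, and we find the exact rate. The model implies moment conditions that link $\beta_{0t}$ to later outcomes and contain no confounders. We use them to obtain three results.
\begin{enumerate}
\item For fixed $T$, all the effects are estimated with a root-$n$ normal limit when the product rate holds at time $T$ alone. When it holds at all times, the covariance is at most that of \citet{guo2025}. The factor $\gamma$ may be estimated jointly (Theorem~\ref{thm:fixed}).
\item For arbitrary $T$ and $\gamma_*<\gamma<1$, the error of a pilot estimator at a later time $s$ affects our estimator of $\beta_{0t}$ only after multiplication by $(\gamma_*/\gamma)^{s-t}$. With enough follow-up the pilot can be zero, and machine learning is not needed (Theorem~\ref{thm:long}).
\item The threshold $\gamma_*$ and the factor $(\gamma_*/\gamma)^{s-t}$ are both optimal (Theorem~\ref{thm:minimax}).
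\end{enumerate}
We require exogeneity and smoothness conditions on the effect modifiers. They hold automatically when the modifiers are discrete baseline variables.

Several ingredients are classical. Lagged variables are standard instruments in panel data \citep{arellano1991}, and we combine moments as in \citet{hansen1982}. We partial out the modifiers by series regression \citep{robinson1988,donald1994}. That feedback can destroy identification is well known in control theory \citep{gustavsson1977}. Our lower bound uses random sign perturbations, as in \citet{robins2009} and \citet{balakrishnan2023}. The main new step is a sharp inequality that limits how much carryover a binary treatment can offset under positivity.

Section~\ref{sec:model} states the model and Section~\ref{sec:est} constructs the estimators. Section~\ref{sec:theory} gives the theorems, Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:disc} discusses limitations. Proofs are in the Supplementary Materials.

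\section{Model}\label{sec:model}

We observe $n$ independent and identically distributed subjects at times $t=1,\dots,T$, and omit the subject index. Let $Z$ be the baseline covariates, $X_t$ the time-varying effect modifiers, $A_t\in\{0,1\}$ the treatment and $Y_t$ a square-integrable outcome. The concurrent variables $U_t$ precede $A_t$ and include $(Z,X_t)$. A bar denotes a history, and $H_t$ is all information before $A_t$, including $(\bar U_t,\bar A_{t-1})$. Put
\[
\wt X_t=(1,Z^\top,X_t^\top)^\top\in\mathbb R^d,\qquad D_t=A_t\wt X_t,\qquad F_t=(Z,\bar X_t,\bar A_{t-1}).
\]
Write $Y_t(a)$ for the potential outcome $Y_t(\bar A_{t-1},a)$. The CUMM model states that, for some $\gamma\in(0,1]$,
\begin{equation}\label{eq:model}
E\{Y_t(a)\mid F_t\}=f_{0t}(\wt X_t)+\sum_{k<t}\gamma^{t-k}\beta_{0k}^\top D_k+a\,\beta_{0t}^\top\wt X_t .
\end{equation}
The unknown function $f_{0t}$ is $g_0+\delta_{0t}$ in the notation of \citet{guo2025}. We assume \eqref{eq:model} throughout, along with their identification condition.

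\medskip
\noindent\textsc{Condition 1}. For every $t$:
\begin{enumerate}
\item[(a)] $Y_t=Y_t(A_t)$;
\item[(b)] $A_t\perp\{Y_t(0),Y_t(1)\}\mid H_t$;
\item[(c)] $E\{Y_t(1)-Y_t(0)\mid F_t,U_t\}=E\{Y_t(1)-Y_t(0)\mid F_t\}$;
\item[(d)] $P(A_t=1\mid H_t)=\pi_{0t}(U_t)$.
\end{enumerate}

For $\beta=(\beta_1^\top,\dots,\beta_T^\top)^\top$, define
\[
R_t(\beta)=Y_t-\sum_{k\le t}\gamma^{t-k}\beta_k^\top D_k,\qquad R_t=R_t(\beta_0),\qquad \eps_t=R_t-f_{0t}(\wt X_t).
\]

\begin{Proposition}\label{prop:moments}
Under Condition 1:
\begin{enumerate}
\item[(i)] for any integrable $h(H_t)$, $E\{Y_t-\beta_{0t}^\top D_t-h(H_t)\mid U_t,A_t\}$ does not depend on $A_t$;
\item[(ii)] $E(\eps_t\mid F_t)=0$.
\end{enumerate}
\end{Proposition}

Part (i) is essentially Proposition~1 of \citet{guo2025} and is the basis of their estimator. Their estimating equation does not use part (ii). It says that, after adjustment for $\wt X_t$, past treatments are valid instruments in the equation for $Y_t$. The current treatment is still confounded in that equation, because $A_t$ is not part of $F_t$. So the equation at time $t$ determines the earlier effects once $\beta_{0t}$ is known, and information passes backward in time.

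\section{Estimation and Inference}\label{sec:est}

Let $\bbP_n$ and $\bbP$ denote the empirical and population measures. Let $\|\cdot\|$ be the Euclidean or operator norm, and put $\|v\|_n=(\bbP_n\|v\|^2)^{1/2}$. We treat $\gamma$ as known unless stated otherwise. Estimation has three steps.

\medskip
\noindent Step 1: DML at selected times. Let $h_{0t}(H_t)$ be any function for which $W_t=Y_t-\beta_{0t}^\top D_t-h_{0t}$ satisfies $E(W_t\mid U_t)=0$. The choice of \citet{guo2025} is
\begin{equation}\label{eq:h}
h_{0t}=\sum_{k<t}\gamma^{t-k}\beta_{0k}^\top D_k+E(R_t\mid U_t).
\end{equation}
By Proposition~\ref{prop:moments}(i), another choice is $E(Y_t\mid U_t,A_t=0)$, which can be learned without $\gamma$ or the earlier effects. Split the subjects into a fixed number of folds of comparable size. For each fold, fit $\wh h_t$ and $\wh\pi_t\in[0,1]$ using only the other folds. Let $\wt\beta_t$ solve
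\begin{equation}\label{eq:dml}
\bbP_n\big[(Y_t-\beta_t^\top D_t-\wh h_t)(A_t-\wh\pi_t)\wt X_t\big]=0 .
\end{equation}
This is done only for $t$ in a set $\cA$, whose elements we call anchor times.

\medskip
\noindent Step 2: Lagged moments. Let $\cS_n$ be a linear space of functions of the modifiers, of dimension $K_n\ge1$. For a vector of instruments $\psi_u=\psi_u(F_u)$, let $\wh\psi_u$ be its least-squares residual on $\{f(\wt X_u):f\in\cS_n\}$, computed on the full sample. Let $\wh\eps_u(\beta)$ be the corresponding residual of $R_u(\beta)$. The lagged moment at time $u$ is
\[
\wh\Psi_u(\beta)=\bbP_n\{\wh\psi_uR_u(\beta)\}.
\]

\noindent Step 3: Combination. For fixed $T$, take $\psi_u=(D_1^\top,\dots,D_{u-1}^\top)^\top$. Let $\wh\Psi(\beta)$ stack $\wh\Psi_u(\beta)$ for $2\le u\le T$ and $\wt\beta_t-\beta_t$ for $t\in\cA$. For a symmetric weight matrix $\wh Q$, define
\begin{equation}\label{eq:gmm}
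\wh\beta=\arg\min_\beta\ \wh\Psi(\beta)^\top\wh Q\,\wh\Psi(\beta).
\end{equation}
This is a linear least-squares problem, since $\wh\Psi(\beta)=\wh\Psi(0)-\wh G\beta$ for a matrix $\wh G$.

\medskip
For long horizons we localize Step 3 around a target time $t$ and use richer instruments. Let $p\in(0,1/2)$ be the positivity constant in Condition~5 below, and let $B$ bound the modifiers. Put
\begin{equation}\label{eq:rho}
q=1-2p,\qquad \gamma_*=\frac{q}{1+q},\qquad \rho=\frac{\gamma_*}{\gamma}.
\end{equation}
Let $\ell=\lceil\log^2n\rceil$ and $t_0=\max(1,t-\ell)$. Choose a time $s$ with $t<s\le\min(T,t+\ell)$ and a pilot estimate $\check\beta_s$, such as $\wt\beta_s$ or $0$.

The instrument of depth $m$ at time $u$ is a vector of indicators, exactly one of which equals one. It records the treatments $A_k$ for $u-m\le k<u$, together with the dyadic cubes of side $2^{-m^2}$ that contain $\wt X_k$ for $u-m\le k\le u$. Times $k<1$ are omitted, and only cubes meeting $[-B,B]^d$ are listed. For $t_0<u\le s$, let $\psi_u$ be the instrument of depth $m_u=m_0+\lceil\log^2(1+|u-t|)\rceil$, where $m_0$ is a fixed positive integer. Let $N_u$ be its length. Define
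\[
w_u=\begin{cases}\rho^{u-t},&u\ge t,\\ \gamma^{(t-u)/2},&u<t,\end{cases}
\qquad \omega_u=(1+|u-t|)\,p^{-m_u}N_u^{1/2}\,w_u .
\]
Let $\wh\beta^{\rm loc}$ minimize
\begin{equation}\label{eq:loc}
\sum_{u=t_0+1}^{s}\omega_u^2\|\wh\Psi_u(\beta)\|^2+w_s^2\|\check\beta_s-\beta_s\|^2
\end{equation}
over vectors $\beta$ that vanish outside $t_0,\dots,s$. We keep only the component $\wh\beta^{\rm loc}_t$. To estimate its variance, let $\wh G_*$ be the design matrix of the least-squares problem \eqref{eq:loc}, and let $\wh L_k$ be the rows of $(\wh G_*^\top\wh G_*)^{-1}\wh G_*^\top$ that correspond to $\beta_k$. Set
\[
\wh\Sigma_t=\bbP_n\wh\varphi_t\wh\varphi_t^\top,\qquad
\wh\varphi_t=\wh L_t\begin{pmatrix}\{\omega_u\wh\psi_u\wh\eps_u(\wh\beta^{\rm loc})\}_{t_0<u\le s}\\0\end{pmatrix}.
\]

\section{Asymptotic Theory}\label{sec:theory}

Below, $B\ge1$ is a constant. All conditions except Condition~4 are imposed for every $t$.

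\medskip
\noindent\textsc{Condition 2}. $p_a\le\pi_{0t}(U_t)\le1-p_a$ for a constant $p_a\in(0,1/2)$.

\medskip
\noindent\textsc{Condition 3}. $E\|\wt X_t\|^4\le B$, and the eigenvalues of $E(\wt X_t\wt X_t^\top)$ are at least $1/B$.

\medskip
\noindent\textsc{Condition 4} (at time $t$). $E(W_t^2\mid U_t)\le B$, and in each fold
\[
\bbP\big[\{(\wh h_t-h_{0t})^2+(\wh\pi_t-\pi_{0t})^2\}\|\wt X_t\|^2\big]=o_p(1),\qquad
\bbP\big[(\wh h_t-h_{0t})(\wh\pi_t-\pi_{0t})\wt X_t\big]=o_p(n^{-1/2}).
\]

\noindent\textsc{Condition 5}.
\begin{enumerate}
\item[(a)] $p\le P(A_t=1\mid\bar A_{t-1},Z,\bar X_T)\le1-p$ for a constant $p\in(0,1/2)$.
\item[(b)] $E(\eps_t^2\mid F_t)\le B$.
\item[(c)] $K_n=o(n)$, and $f_{0t}$ is within $L_2$ distance $Bn^{-1/2}$ of $\cS_n$.
\item[(d)] The $L_2$ distance from any fixed square-integrable function of $\wt X_t$ to $\cS_n$ tends to zero.
\end{enumerate}

Conditions 2 and 3 and the variance bound in Condition~4 are those used by \citet{guo2025}. By the Cauchy--Schwarz inequality, their rate assumptions on $\wh h_t$ and $\wh\pi_t$ imply the rates in Condition~4. There is no Donsker assumption.

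Condition 5 is our addition, and it does not involve the other components of $U_t$. Part (a) holds with $p=p_a$ if $A_t\perp\bar X_T\mid H_t$, and in particular if there are no time-varying modifiers. For fixed $T$, parts (b)--(d) hold whenever the modifiers take finitely many values and $\cS_n$ consists of all functions of them. For $d_c$ bounded continuous modifiers, parts (c) and (d) hold if $f_{0t}$ has H\"older smoothness $\alpha>d_c/2$. One then takes piecewise polynomials on dyadic cubes with side of order $n^{-1/(2\alpha)}$.

Let $S_t=W_t(A_t-\pi_{0t})\wt X_t$ and $J_t=E\{\pi_{0t}(1-\pi_{0t})\wt X_t\wt X_t^\top\}$. Let $\wh S_t$ be the summand in \eqref{eq:dml} at $\wt\beta_t$, and let $\wh J_t=\bbP_n\{A_t(A_t-\wh\pi_t)\wt X_t\wt X_t^\top\}$.

\begin{Proposition}\label{prop:dml}
Under Conditions 1--3 and Condition 4 at time $t$,
\[
\wt\beta_t-\beta_{0t}=\bbP_nJ_t^{-1}S_t+o_p(n^{-1/2}),\qquad \|\wh J_t^{-1}\wh S_t-J_t^{-1}S_t\|_n=o_p(1).
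\]
\end{Proposition}

Applied at every $t$, this gives Theorem~1 of \citet{guo2025} without the Donsker assumption, an extension raised in their discussion. Once whole subjects are assigned to folds the argument is standard \citep{chernozhukov2018,shi2025}, and we claim no novelty for it.

To state our first theorem, put $\psi_u^\circ=\psi_u-E(\psi_u\mid\wt X_u)$ and, for $b\in\mathbb R^{Td}$,
\[
\Gamma_{uk}=E(\psi_u^\circ D_k^\top),\qquad M_ub=\sum_{k\le u}\gamma^{u-k}\Gamma_{uk}b_k .
\]
Let $Gb$ stack $M_ub$ for $2\le u\le T$ and $b_t$ for $t\in\cA$. Let $\phi$ stack $\psi_u^\circ\eps_u$ and $J_t^{-1}S_t$ in the same order, and put $\Omega=E(\phi\phi^\top)$. Its estimate $\wh\Omega$ is the empirical second moment of the vector that stacks $\wh\psi_u\wh\eps_u(\wh\beta^{(0)})$ and $\wh J_t^{-1}\wh S_t$. Here $\wh\beta^{(0)}$ is \eqref{eq:gmm} with identity weight.

\begin{theorem}\label{thm:fixed}
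Fix $T\ge2$, $\gamma\in(0,1]$ and the data distribution. Assume Conditions 1--3 and 5. Let $\cA$ be any set of times containing $T$, for example $\{T\}$, and assume Condition 4 only for $t\in\cA$. Let $\wh Q$ converge in probability to a positive definite matrix $Q$.
\begin{enumerate}
\item[(i)] $G$ has full column rank, $\wh G$ and $\wh\Omega$ are consistent, and
\[
n^{1/2}(\wh\beta-\beta_0)\overset{d}{\to}N\big\{0,\ (G^\top QG)^{-1}G^\top Q\Omega QG(G^\top QG)^{-1}\big\}.
\]
\item[(ii)] If $\Omega$ is nonsingular and $\wh Q=\wh\Omega^{-1}$, the covariance is $(G^\top\Omega^{-1}G)^{-1}$. In the positive semidefinite order, its block for the anchor times is at most $\{J_t^{-1}E(S_tS_{t'}^\top)J_{t'}^{-1}\}_{t,t'\in\cA}$.
\item[(iii)] Suppose $\gamma$ is unknown and interior to a compact interval $I\subset(0,\infty)$, and $E(\psi_u^\circ Y_u)\ne0$ for some $2\le u<T$. Then the joint minimizer $(\wh\beta,\wh\gamma)$ of the criterion in \eqref{eq:gmm} over $\mathbb R^{Td}\times I$ is root-$n$ consistent and asymptotically normal. Its covariance is as in (i), with $G$ replaced by $[\,G,\ (\partial G/\partial\gamma)\beta_0\,]$, where the derivative holds the $\Gamma_{uk}$ fixed.
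\end{enumerate}
\end{theorem}

When $\cA=\{1,\dots,T\}$ and $h_{0t}$ is given by \eqref{eq:h}, the upper bound in (ii) is the covariance in Theorem~1 of \citet{guo2025}. For discrete baseline modifiers Condition~5 is automatic, so part (i) removes their nuisance assumptions at $T-1$ of the $T$ time points and adds nothing.

We next let the horizon grow and ask whether the last anchor can also be removed.

\medskip
\noindent\textsc{Condition 6}. For a constant $\nu>0$:
\begin{enumerate}
\item[(a)] $\|\wt X_t\|\le B$, $\|\beta_{0t}\|\le B$ and $E\eps_t^4\le B$.
\item[(b)] For $1\le m<t$, the conditional laws of $(A_k,X_k)_{t-m\le k<t}$ given $\wt X_t=x$ and given $\wt X_t=x'$ are within total variation distance $B^m\|x-x'\|^\nu$.
\item[(c)] $K_n\le Bn^{1-\nu}$, and on the support of the modifiers $\cS_n$ contains the indicators of all cubes in a dyadic grid of side at most $n^{-\nu}$.
\end{enumerate}
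Parts (b) and (c) are automatic when the modifiers take values in a fixed finite set. The piecewise polynomials above satisfy (c).

\begin{theorem}\label{thm:long}
Fix $\gamma\in(\gamma_*,1)$. Assume Conditions 1--3, 5(a)--(c) and 6 with fixed constants, and let $m_0$ be large enough in terms of these constants, $d$ and $\gamma$. The distribution, $T$, $t$ and $s$ may depend on $n$ in any way, subject to $t<s\le\min(T,t+\ell)$. For any statistic $\check\beta_s$,
\begin{equation}\label{eq:expansion}
\wh\beta^{\rm loc}_t-\beta_{0t}=\bbP_n\varphi_t+o_p(n^{-1/2})+O_p\big(\rho^{s-t}\|\check\beta_s-\beta_{0s}\|\big),
\end{equation}
where $E\varphi_t=0$ and $E\|\varphi_t\|^4=O(1)$. Put $\Sigma_t=E(\varphi_t\varphi_t^\top)$. If $\rho^{s-t}\|\check\beta_s-\beta_{0s}\|=o_p(n^{-1/2})$, then the bounded Lipschitz distance between the law of $n^{1/2}(\wh\beta^{\rm loc}_t-\beta_{0t})$ and $N(0,\Sigma_t)$ tends to zero, and $\wh\Sigma_t-\Sigma_t=o_p(1)$.

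In particular, these conclusions hold with $s=\min(T,t+\ell)$ and $\check\beta_s=0$ whenever
\begin{equation}\label{eq:followup}
T-t-\frac{\log n}{2\log(\gamma/\gamma_*)}\to\infty .
\end{equation}
\end{theorem}

With the zero pilot, the estimator uses only outcomes, treatments and modifiers. Condition~4 is not needed at any time, and the confounders need not be recorded. The theorem imposes no stationarity, no mixing and no smoothness of $\beta_{0t}$ in $t$. Since $\gamma_*<1/2$, it covers every $\gamma\in[1/2,1)$, whatever the positivity constant.

\medskip
\noindent\textbf{Remark 1}. Wald intervals based on $\wh\Sigma_t/n$ are asymptotically valid if the eigenvalues of $\Sigma_t$ are bounded away from zero. This holds if the outcomes contain additive measurement errors of variance at least $\sigma^2>0$ that are independent of each other and of everything else. The eigenvalues are then at least $\sigma^2(1-\gamma^2)/B^2$.

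\medskip
Finally, we show that $\rho$ cannot be improved. Following \citet{balakrishnan2023}, regard $\wh\eta=(\wh\pi_s,\wh h_s)_{s\le T}$ as fixed functions, with $p_a\le\wh\pi_s\le1-p_a$. Let $r_{\pi s}\in(0,1]$ and $r_{hs}\in[n^{-1/2},1]$ be given. With $h_{0s}$ as in \eqref{eq:h}, let $\mathcal P(\wh\eta)$ contain all distributions that satisfy \eqref{eq:model}, Conditions 1--3, 5(a)--(c) and 6, and, for all $s$,
\[
E(W_s^2\mid U_s)\le B,\qquad\|\wh\pi_s-\pi_{0s}\|_{L_2}\le r_{\pi s},\qquad\|\wh h_s-h_{0s}\|_{L_2}\le r_{hs}.
\]
Define
\[
\mathcal R_t=n^{-1/2}+\min_{t\le s\le T}\rho^{s-t}\,r_{\pi s}\,r_{hs}.
\]

\begin{theorem}\label{thm:minimax}
Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] The DML estimator $\wt\beta_t$ has error $O_p(n^{-1/2}+r_{\pi t}r_{ht})$. If $\gamma>\gamma_*$, there is an estimator of $\beta_{0t}$ with error $O_p(\mathcal R_t)$. Both bounds are uniform over $T$, $t$, the error levels, $\wh\eta$ and $\mathcal P(\wh\eta)$.
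\item[(ii)] Let $d=1$, $p_a<p$ and $B\ge16$. There is $c>0$, depending only on $(\gamma,p,p_a)$, such that for all $n$, $T$, $t$ and error levels,
\[
\sup_{\wh\eta}\ \inf_{\wh b}\ \sup_{P\in\mathcal P(\wh\eta)}P\big(|\wh b-\beta_{0t}|\ge c\,\mathcal R_t\big)\ge\frac13 .
\]
The infimum is over all estimators, including those that use the confounders.
\end{enumerate}
\end{theorem}

When the error levels do not depend on time, the minimax rate is therefore
\[
n^{-1/2}+r_\pi r_h\min(1,\gamma_*/\gamma)^{T-t}
\]
for every $\gamma\in(0,1)$. For $\gamma\le\gamma_*$, DML is rate optimal however long the study continues. The case $t=T$ shows that a product rate at the last time point is needed for uniform root-$n$ estimation of the whole vector $\beta_0$. The case $r_\pi=r_h=1$ shows that the coefficient of $\log n$ in \eqref{eq:followup} is the smallest possible.

\section{Examples}\label{sec:examples}

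Two cases with $d=1$ can be computed exactly. The first shows the gain in precision, and the second explains the threshold.

\medskip
\noindent\textbf{Case I}: Independent treatments. Let the $A_t$ be independent Bernoulli variables with mean $\pi$, and put $v=\pi(1-\pi)$. Let the $\eps_t$ be independent of each other and of the treatments, with variance $\sigma^2$, and let the $U_t$ be constant. Use every time as an anchor, with $h_{0t}$ as in \eqref{eq:h}. Up to scaling, the coordinates of $\phi$ are $(A_k-\pi)\eps_u$ for $k\le u$. They are uncorrelated with variance $v\sigma^2$, and the moment indexed by $(k,u)$ involves only $\beta_k$, with slope $v\gamma^{u-k}$. The asymptotic variance in Theorem~\ref{thm:fixed}(ii) is therefore
\[
\frac{\sigma^2}{v\sum_{j=0}^{T-t}\gamma^{2j}},
\]
compared with $\sigma^2/v$ for the estimator of \citet{guo2025}. For $\gamma=0.7$ and long follow-up the variance is about halved. For $\gamma=1$ it is divided by $T-t+1$.

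\medskip
\noindent\textbf{Case II}: Compensating treatments. Let $e_u=P(A_u=1\mid\bar A_{u-1})$. Changing $\beta_0$ by a vector $b$ leaves every possible lagged moment unchanged in the population exactly when, for each $u$,
\[
\sum_{k<u}\gamma^{u-k}b_kA_k+b_ue_u\quad\text{is constant.}
\]
For positive $b$, this describes a patient who is more likely to take a dose when earlier doses have worn off. Put $x_u=\sum_{k\le u}\gamma^{u-k}|b_k|$. The range of the first term has length $\gamma x_{u-1}$, and the range of the second has length at most $q|b_u|$. Hence $\gamma x_{u-1}\le q(x_u-\gamma x_{u-1})$, which is $x_{u-1}\le\rho x_u$. When $\gamma>\gamma_*$, an undetectable change must grow geometrically, so a bounded one is negligible long before time $T$. The proof of Theorem~\ref{thm:long} makes this argument stable under sampling error. The proof of Theorem~\ref{thm:minimax} uses the policy for which equality holds.

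\section{Discussion}\label{sec:disc}

In the CUMM model, later outcomes carry information about earlier effects. Accurate confounder adjustment at one late occasion is enough for all earlier occasions. For example, if the last treatment is randomized with a known probability, the product in Condition~4 is zero at time $T$. When carryover is strong enough, follow-up alone replaces adjustment.

These gains use the whole of model \eqref{eq:model}, whereas the DML score needs only the contrast between $a=1$ and $a=0$. A serially dependent confounder outside $\wt X_t$ will generally violate \eqref{eq:model} while leaving that contrast intact, and the lagged moments are then biased. The simulation design of \citet{guo2025} contains confounders of this kind. The model should therefore be examined before the lagged moments are used. In the setting of Theorem~\ref{thm:fixed}(ii), the overidentification test of \citet{hansen1982} is available for this purpose.

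Theorem~\ref{thm:long} treats $\gamma<1$ and a valid positivity constant as known. Its instruments and weights were chosen to reach the sharp rate, and the resulting constants may be large. We have not studied finite-sample performance. Practical choices of weights, and estimation of $\gamma$ over a growing horizon, remain open.

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section*{Appendix A}

This appendix proves the two propositions and Theorem~\ref{thm:fixed}. The letter $C$ denotes a constant that does not depend on $n$ and may change between lines.

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:moments}.}
Put $\tau_t=Y_t(1)-Y_t(0)-\beta_{0t}^\top\wt X_t$. Model \eqref{eq:model} and Condition 1(c) give $E(\tau_t\mid F_t,U_t)=0$. Condition 1(a) gives
\[
Y_t-\beta_{0t}^\top D_t=Y_t(0)+A_t\tau_t .
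\]
By Conditions 1(b) and 1(d), $A_t$ is independent of $\{H_t,Y_t(0),Y_t(1)\}$ given $U_t$. The conditional mean in (i) therefore equals $E\{Y_t(0)-h(H_t)\mid U_t\}$, which proves (i). Also,
\[
E(A_t\tau_t\mid F_t,U_t)=\pi_{0t}(U_t)E(\tau_t\mid F_t,U_t)=0.
\]
Hence $E(Y_t-\beta_{0t}^\top D_t\mid F_t)=E\{Y_t(0)\mid F_t\}$, and (ii) follows from \eqref{eq:model}. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:dml}.}
Fix a fold and condition on the other folds. Put $\Delta h=\wh h_t-h_{0t}$ and $\Delta\pi=\wh\pi_t-\pi_{0t}$. Proposition~\ref{prop:moments}(i) gives $E(W_t\mid U_t,A_t)=0$, so $ES_t=0$. At $\beta_{0t}$, the summand in \eqref{eq:dml} differs from $S_t$ by
\begin{equation}\label{eq:dmlrem}
-\{W_t\Delta\pi+(A_t-\wh\pi_t)\Delta h\}\wt X_t .
\end{equation}
Since $E(W_t\mid U_t)=0$ and $E(A_t\mid H_t)=\pi_{0t}$, the mean of \eqref{eq:dmlrem} is $\bbP(\Delta h\,\Delta\pi\,\wt X_t)=o_p(n^{-1/2})$. Its second moment is at most
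\[
2\bbP[\{B(\Delta\pi)^2+(\Delta h)^2\}\|\wt X_t\|^2]=o_p(1).
\]
By the conditional Chebyshev and Markov inequalities, its average over the fold is $o_p(n^{-1/2})$ and its empirical second moment is $o_p(1)$. Similarly, $\bbP(|\Delta\pi|\,\|\wt X_t\|^2)=o_p(1)$ gives $\wh J_t=J_t+o_p(1)$. The matrix $J_t$ is nonsingular by Conditions 2 and 3. Solving the linear equation \eqref{eq:dml} gives the expansion. Replacing $\beta_{0t}$ by $\wt\beta_t$ changes the summand by at most $\|\wt\beta_t-\beta_{0t}\|\,\|\wt X_t\|^2$, which gives the second claim. \hfill$\square$

\medskip
The next lemma controls Step 2. Its constants do not depend on the number of instruments.

\begin{lemma}\label{lem:sieve}
Assume Conditions 1, 3, 5(b) and 5(c). Let $\psi_u$ be a function of $F_u$ with $E\|\psi_u\|^4\le B'$. Let $\zeta_0$ be the $L_2$ distance from $E(\psi_u\mid\wt X_u)$ to the vectors with coordinates in $\cS_n$. Put $\zeta=\zeta_0+(K_n/n)^{1/4}$ and $\wh\Gamma_{uk}=\bbP_n\wh\psi_uD_k^\top$. For $C$ depending only on $B$ and $B'$:
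\begin{enumerate}
\item[(i)] $E\|\wh\Gamma_{uk}-\Gamma_{uk}\|\le C\zeta$;
\item[(ii)] $E\|\wh\Psi_u(\beta_0)-\bbP_n\psi_u^\circ\eps_u\|\le C\zeta n^{-1/2}$;
\item[(iii)] there is a random variable $\Xi_u\ge0$ with $E\Xi_u\le C\zeta$ such that, for all $\beta$,
\[
\|\wh\psi_u\wh\eps_u(\beta)-\psi_u^\circ\eps_u\|_n\le\Xi_u\{1+n^{1/2}\|R_u(\beta)-R_u\|_n\}.
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
Drop the index $u$, and let $i$ index subjects. Let $\Pi$ be the $n\times n$ projection matrix of the regression in Step 2. It depends only on the values of $\wt X_u$, and $\sum_i\Pi_{ii}^2\le\sum_i\Pi_{ii}\le K_n$. By Cauchy--Schwarz,
\begin{equation}\label{eq:lev}
n^{-1}E\sum_i\Pi_{ii}\|\psi_i^\circ\|^2\le(K_n/n)^{1/2}(E\|\psi^\circ\|^4)^{1/2}\le C\zeta^2 .
\end{equation}
We have $\wh\psi-\psi^\circ=(I-\Pi)E(\psi\mid\wt X)-\Pi\psi^\circ$. The expected squared empirical norm of the first term is at most $\zeta_0^2$. That of the second is the left side of \eqref{eq:lev}, because the $\psi_i^\circ$ are independent and centered given the modifiers. Using also $E\max_i\|\psi_i^\circ\|^2\le Cn^{1/2}$ and $\zeta\ge n^{-1/4}$, we obtain
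\begin{equation}\label{eq:psihat}
E\|\wh\psi-\psi^\circ\|_n^2\le C\zeta^2,\qquad E\max_i\|\wh\psi_i\|^2\le Cn\zeta^2 .
\end{equation}
Part (i) now follows from $\wh\Gamma_k-\Gamma_k=\bbP_n(\wh\psi-\psi^\circ)D_k^\top+(\bbP_n-\bbP)\psi^\circ D_k^\top$.

For (ii), let $r$ be $f_0$ minus its best approximation in $\cS_n$, so that $Er^2\le B^2/n$. Since $\wh\psi$ is orthogonal to $\cS_n$ in the sample,
\[
\wh\Psi(\beta_0)-\bbP_n\psi^\circ\eps=\bbP_n(\wh\psi-\psi^\circ)\eps+\bbP_n(\wh\psi-\psi^\circ)r+\bbP_n\psi^\circ r .
\]
Given the values of $F_u$ for all subjects, the $\eps_i$ are independent and centered, with variances at most $B$. So the first term has second moment at most $C\zeta^2/n$. The second has expected norm at most $C\zeta n^{-1/2}$, by Cauchy--Schwarz. The third is an average of independent centered vectors $v_i=\psi_i^\circ r_i$, whose $L_{4/3}$ norms are at most $Cn^{-1/2}$ by H\"older's inequality. Symmetrization and Jensen's inequality give
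\[
E\Big\|\sum_iv_i\Big\|^{4/3}\le2^{4/3}E\Big(\sum_i\|v_i\|^2\Big)^{2/3}\le2^{4/3}\sum_iE\|v_i\|^{4/3}.
\]
The third term thus has expected norm at most $Cn^{-3/4}\le C\zeta n^{-1/2}$.

For (iii), write, with products taken subject by subject,
\[
\wh\psi\,\wh\eps(\beta)-\psi^\circ\eps=(\wh\psi-\psi^\circ)\eps-\wh\psi\,(\Pi\eps)+\wh\psi\,(I-\Pi)\{r+R(\beta)-R\}.
\]
The first term has expected squared empirical norm at most $C\zeta^2$. For the second this quantity is at most $Bn^{-1}E\sum_i\Pi_{ii}\|\wh\psi_i\|^2$, which is at most $C\zeta^2$ by \eqref{eq:lev} and \eqref{eq:psihat}. The third has empirical norm at most $\max_i\|\wh\psi_i\|\{\|r\|_n+\|R(\beta)-R\|_n\}$. Take $\Xi$ to be the sum of the first two empirical norms and $\max_i\|\wh\psi_i\|(\|r\|_n+n^{-1/2})$, and apply \eqref{eq:psihat}. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:fixed}.}

\noindent\textbf{Step 1}: Rank.
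We first show that $V=E(\psi_T^\circ\psi_T^{\circ\top})$ is nonsingular. Suppose $c^\top Vc=0$ with $c\ne0$. Then $\sum_{k<T}A_kc_k^\top\wt X_k$ is almost surely a function of $\wt X_T$. Let $k$ be the largest index with $c_k\neq0$. By Condition 5(a), the conditional variance of this sum given $(\bar A_{k-1},Z,\bar X_T)$ is at least $p(1-p)(c_k^\top\wt X_k)^2$. This has positive mean by Condition~3, which is a contradiction.

If $Gb=0$, then $b_T=0$ because $T\in\cA$. It follows that $0=M_Tb=V(\gamma^{T-k}b_k)_{k<T}$, and so $b=0$.

\smallskip
\noindent\textbf{Step 2}: Parts (i) and (ii).
By Conditions 5(c) and 5(d), $\zeta\to0$ in Lemma~\ref{lem:sieve} for each $u$. The lemma and Proposition~\ref{prop:dml} give $\wh G=G+o_p(1)$ and $\wh\Psi(\beta_0)=\bbP_n\phi+o_p(n^{-1/2})$. The vector $\phi$ is centered and square integrable. The normal limit follows from
\[
\wh\beta-\beta_0=(\wh G^\top\wh Q\wh G)^{-1}\wh G^\top\wh Q\,\wh\Psi(\beta_0).
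\]
In particular, $\wh\beta^{(0)}-\beta_0=O_p(n^{-1/2})$. Lemma~\ref{lem:sieve}(iii) and Proposition~\ref{prop:dml} then show that the estimate of $\phi$ is consistent in $\|\cdot\|_n$, so $\wh\Omega$ is consistent.

For (ii), put $\Sigma=(G^\top\Omega^{-1}G)^{-1}$. The matrix $\Omega^{-1/2}G\Sigma G^\top\Omega^{-1/2}$ is an orthogonal projection, so $\Omega-G\Sigma G^\top$ is positive semidefinite. Restricting to the anchor coordinates gives the stated inequality.

\smallskip
\noindent\textbf{Step 3}: Part (iii).
Let $G(\gamma')$ be $G$ with $\gamma'$ in place of $\gamma$ and the same matrices $\Gamma_{uk}$. The sample moments and their derivatives converge in probability, uniformly on compact sets, to $G(\gamma)\beta_0-G(\gamma')\beta$ and its derivatives. Step 1 applies to each $\gamma'\in I$, so the singular values of $G(\gamma')$ are bounded below on $I$. The sample version of $G(\gamma')$ converges uniformly on $I$, so the minimizer is bounded in probability.

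At a zero $(\beta,\gamma')$ of the limit, the anchor and the lagged moment at time $T$ give $\gamma'^{\,T-k}\beta_k=\gamma^{T-k}\beta_{0k}$ for all $k$. The lagged moment at time $u$ then equals
\[
\{1-(\gamma/\gamma')^{T-u}\}M_u\beta_0 .
\]
Since $M_u\beta_0=E(\psi_u^\circ Y_u)\ne0$ for some $u<T$, we get $\gamma'=\gamma$ and $\beta=\beta_0$. The minimizer is therefore consistent.

Now suppose $Gb+c(\partial G/\partial\gamma)\beta_0=0$ for a scalar $c$. The rows for time $T$ give $b_k=-c(T-k)\beta_{0k}/\gamma$ for all $k$. The rows for time $u$ then give $c(T-u)M_u\beta_0/\gamma=0$. Hence $c=0$ and $b=0$, so the Jacobian has full column rank. Expanding the moments around $(\beta_0,\gamma)$ in the first-order condition gives the limit as in Step 2. \hfill$\square$

\section*{Appendix B}

This appendix proves Theorems~\ref{thm:long} and \ref{thm:minimax}. Constants do not depend on $n$, $T$, $t$, $s$ or the distribution. The first two lemmas assume the conditions of Theorem~\ref{thm:long}.

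For $b\in\mathbb R^{Td}$, put
\[
a_k=E|b_k^\top\wt X_k|,\qquad x_u=\sum_{k\le u}\gamma^{u-k}a_k,
\]
with $x_u=0$ for $u\le0$. Conditions 3 and 6(a) give $\|b_k\|^2/B\le E(b_k^\top\wt X_k)^2\le B\|b_k\|a_k$. Thus
\begin{equation}\label{eq:norms}
B^{-2}\|b_k\|\le a_k\le B\|b_k\| .
\end{equation}

\begin{lemma}\label{lem:step}
Let $u\ge2$, and let $\psi_u$ be the instrument of depth $m\ge1$, of length $N$. There is a constant $C_1$, not depending on $m$, such that for all $b$,
\[
\gamma x_{u-1}\le qa_u+p^{-m}N^{1/2}\|M_ub\|+C_1\gamma^m(x_u+x_{u-m-1}).
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $\mathcal W=\{k\ge1:u-m\le k<u\}$, and let $\mathcal C$ be the list of cubes recorded by $\psi_u$. For $k\in\mathcal W\cup\{u\}$, let $c_k$ be the inner product of $b_k$ with the center of the cube containing $\wt X_k$. This is a function of $\mathcal C$, and $|c_k-b_k^\top\wt X_k|\le C2^{-m^2}a_k$ by \eqref{eq:norms}. Define the disjoint events
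\[
\mathcal E_+=\{A_k=I(c_k>0)\text{ for all }k\in\mathcal W\},\qquad
\mathcal E_-=\{A_k=I(c_k\le0)\text{ for all }k\in\mathcal W\}.
\]
By Condition 5(a), each has conditional probability at least $p^m$ given $(Z,\bar X_T)$, and hence given $\mathcal C$. Put
\[
\xi=\frac{I(\mathcal E_+)}{P(\mathcal E_+\mid\mathcal C)}-\frac{I(\mathcal E_-)}{P(\mathcal E_-\mid\mathcal C)},\qquad
\Phi=\sum_{k\le u}\gamma^{u-k}b_k^\top D_k .
\]
Then $|\xi|\le p^{-m}$, $E|\xi|=2$, $E(\xi\mid\mathcal C)=0$ and $|\Phi|\le Cx_u$. We bound $E(\xi\Phi)$ from both sides.

For $k\in\mathcal W$, the definition of $\mathcal E_\pm$ gives $E(\xi A_kc_k)=E|c_k|$. For $k=u$,
\[
E(\xi A_u\mid\mathcal C)=P(A_u=1\mid\mathcal C,\mathcal E_+)-P(A_u=1\mid\mathcal C,\mathcal E_-).
\]
Both probabilities lie in $[p,1-p]$ by Condition 5(a), so $E(\xi A_uc_u)\ge-qE|c_u|$. The terms of $\Phi$ with $k<u-m$ have total absolute value at most $C\gamma^{m+1}x_{u-m-1}$. Since $\sum_{k\in\mathcal W}\gamma^{u-k}a_k=\gamma x_{u-1}-\gamma^{m+1}x_{u-m-1}$ and $E|\xi|=2$, we obtain
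\begin{equation}\label{eq:below}
E(\xi\Phi)\ge\gamma x_{u-1}-qa_u-C\gamma^{m+1}x_{u-m-1}-C2^{-m^2}x_u .
\end{equation}

For the upper bound, $\xi=v^\top\psi_u$ for a fixed vector $v$ with $\|v\|\le p^{-m}N^{1/2}$. Therefore
\begin{equation}\label{eq:above}
E(\xi\Phi)=v^\top M_ub+E\{E(\xi\mid\wt X_u)\Phi\}.
\end{equation}
The cube containing $\wt X_u$ determines the cube containing $Z$. So when $\wt X_u$ lies in a given cube, $\xi$ is a fixed function of $(A_k,X_k)_{k\in\mathcal W}$. By Condition 6(b), $E(\xi\mid\wt X_u=x)$ varies by at most $C(B/p)^m2^{-\nu m^2}$ over that cube. Its conditional mean given the cube is zero, so the same bound holds for $|E(\xi\mid\wt X_u)|$. Both this bound and $2^{-m^2}$ are at most $C\gamma^m$ for all $m$. Combining \eqref{eq:below} and \eqref{eq:above} proves the lemma. \hfill$\square$

\medskip
From now on $b$ vanishes outside $t_0,\dots,s$. Let $G_*b$ stack $\omega_uM_ub$ for $t_0<u\le s$ and $w_sb_s$. The matrix $\wh G_*$ is the same with $\wh\Gamma_{uk}$ in place of $\Gamma_{uk}$. Because $\rho<1$ and $\gamma<1$, the weights satisfy, for all integers $k\le u$,
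\begin{equation}\label{eq:w}
\rho w_{u-1}\le w_u\le\gamma^{-1/2}w_{u-1},\qquad w_u\gamma^{u-k}\le w_k .
\end{equation}

\begin{lemma}\label{lem:stable}
If $m_0$ is large enough, then $\max_{t_0\le k\le s}w_k\|b_k\|\le C\|G_*b\|$ for all $b$.
\end{lemma}

\noindent\textbf{Proof.}
For $t_0<u\le s$, write Lemma~\ref{lem:step} with $m=m_u$ as $\gamma x_{u-1}\le qa_u+\eta_u$. Substituting $a_u=x_u-\gamma x_{u-1}$ gives $x_{u-1}\le\rho x_u+\eta_u/\gamma$. At $u=s$ we also have $x_s=\gamma x_{s-1}+a_s\le2a_s+\eta_s$.

Put $y_u=w_ux_u$ and $y_*=\max_{t_0\le u\le s}y_u$. By \eqref{eq:w}, $y_{u-1}\le y_u+w_u\eta_u/(\gamma\rho)$. Summing these inequalities gives
\begin{equation}\label{eq:telescope}
y_*\le2w_sa_s+C_2\sum_{u=t_0+1}^sw_u\eta_u,\qquad C_2=1+1/(\gamma\rho).
\end{equation}
Since $x_u=0$ for $u<t_0$, \eqref{eq:w} also gives
\[
w_u\gamma^{m_u}(x_u+x_{u-m_u-1})\le2\gamma^{(m_u-1)/2}y_* .
\]
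The total contribution of these terms to the right side of \eqref{eq:telescope} is at most
\[
2C_1C_2\,\gamma^{(m_0-1)/2}\sum_{j\in\mathbb Z}\gamma^{\log^2(1+|j|)/2}\;y_* .
\]
The series converges, and $C_1$ and $C_2$ do not depend on $m_0$. Choose $m_0$ so that this is at most $y_*/2$. Then
\[
y_*\le4w_sa_s+2C_2\sum_{u=t_0+1}^s\frac{\omega_u\|M_ub\|}{1+|u-t|}\le C\|G_*b\|,
\]
by Cauchy--Schwarz and \eqref{eq:norms}. Finally, $w_k\|b_k\|\le B^2y_*$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:long}.}

\noindent\textbf{Step 1}: Sizes of the weights and approximation errors.
Counting cubes gives $\log N_u\le Cm_u^3$. Hence
\[
\omega_u/w_u\le\exp[C\{1+\log^6(1+|u-t|)\}].
\]
The weights $w_u$ decay geometrically in $|u-t|$, and $|u-t|\le\ell$. Therefore
\[
\sum_u\omega_u\le C,\qquad\Lambda:=\max_u\omega_u/w_u=n^{o(1)} .
\]
Also $m_u=O\{(\log\log n)^2\}$. For large $n$, the grid in Condition 6(c) thus refines the grid of every $\psi_u$. By Condition 6(b), $E(\psi_u\mid\wt X_u=x)$ varies in norm by at most $CB^{m_u}n^{-\nu^2}$ over a cube of the finer grid. Since $\|\psi_u\|=1$, Lemma~\ref{lem:sieve} applies to every $u$ with $B'=1$ and $\zeta\le n^{-c}$, for a constant $c>0$ and large $n$.

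\smallskip
\noindent\textbf{Step 2}: The design matrix.
By \eqref{eq:w} and Lemma~\ref{lem:stable}, for all $b$,
\[
\|(\wh G_*-G_*)b\|\le\Lambda\sum_{u}\sum_{k=t_0}^u\|\wh\Gamma_{uk}-\Gamma_{uk}\|\,w_k\|b_k\|\le\Delta_n\|G_*b\|,
\]
where $\Delta_n=C\Lambda\sum_u\sum_{k=t_0}^u\|\wh\Gamma_{uk}-\Gamma_{uk}\|$. Lemma~\ref{lem:sieve}(i) gives $E\Delta_n\le C\Lambda\ell^2n^{-c}\to0$.

Let $S=(G_*^\top G_*)^{1/2}$, which is nonsingular by Lemma~\ref{lem:stable}. The matrix $O=G_*S^{-1}$ has orthonormal columns, and $\wh O=\wh G_*S^{-1}$ satisfies $\|\wh O-O\|\le\Delta_n$. On the event $\Delta_n\le1/4$,
\[
(\wh G_*^\top\wh G_*)^{-1}\wh G_*^\top=S^{-1}(\wh O^\top\wh O)^{-1}\wh O^\top,\qquad
\|(\wh O^\top\wh O)^{-1}\wh O^\top-O^\top\|\le C\Delta_n .
\]
Applying Lemma~\ref{lem:stable} to $b=S^{-1}v$ shows that the $k$th block row of $S^{-1}$ has norm at most $C/w_k$. Let $L_k$ be the $k$th block row of $S^{-1}O^\top$. On the same event,
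\begin{equation}\label{eq:rows}
w_k\|L_k\|\le C,\qquad w_k\|\wh L_k-L_k\|\le C\Delta_n\qquad(t_0\le k\le s).
\end{equation}

\smallskip
\noindent\textbf{Step 3}: The expansion.
Let $\beta^*$ equal $\beta_0$ on $t_0,\dots,s$ and zero elsewhere. For $u\le s$, the difference $R_u(\beta^*)-R_u$ is the carryover from before $t_0$. It vanishes if $t_0=1$. Otherwise $t_0=t-\ell$, and the difference is at most $C\gamma^{u-t_0}$ in absolute value. In both cases \eqref{eq:w} gives
\begin{equation}\label{eq:trunc}
w_u|R_u(\beta^*)-R_u|\le C\gamma^{\ell/2}=o(n^{-1}).
\end{equation}
Let $z$ stack $\omega_u\wh\Psi_u(\beta^*)$ and $w_s(\check\beta_s-\beta_{0s})$, so that $\wh\beta_k^{\rm loc}-\beta_{0k}=\wh L_kz$. Let $z^\circ$ stack $\omega_u\psi_u^\circ\eps_u$ and a zero block. Then $Ez^\circ=0$, and $(E\|z^\circ\|^4)^{1/4}\le C\sum_u\omega_u\le C$. By Lemma~\ref{lem:sieve}(ii), \eqref{eq:trunc} and $\|\wh\psi_u\|_n\le1$,
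\[
\|z-\bbP_nz^\circ\|\le o_p(n^{-1/2})+\rho^{s-t}\|\check\beta_s-\beta_{0s}\| .
\]
Since $w_t=1$ and $\|\bbP_nz^\circ\|=O_p(n^{-1/2})$, \eqref{eq:rows} yields \eqref{eq:expansion} with $\varphi_t=L_tz^\circ$.

\smallskip
\noindent\textbf{Step 4}: Inference.
Suppose the pilot term is $o_p(n^{-1/2})$. The matrices $\Sigma_t$ are bounded, so every subsequence has a further subsequence on which they converge. Lyapunov's theorem applies on that subsequence and gives the normal approximation.

We now have $\|z\|=O_p(n^{-1/2})$, so \eqref{eq:rows} gives $\max_kw_k\|\wh\beta_k^{\rm loc}-\beta_{0k}\|=O_p(n^{-1/2})$. By \eqref{eq:w} and \eqref{eq:trunc},
\[
\max_uw_u\|R_u(\wh\beta^{\rm loc})-R_u\|_n=O_p(\ell n^{-1/2}).
\]
Lemma~\ref{lem:sieve}(iii) then gives
\[
\sum_u\omega_u\|\wh\psi_u\wh\eps_u(\wh\beta^{\rm loc})-\psi_u^\circ\eps_u\|_n\le O_p(\Lambda\ell)\sum_u\Xi_u=O_p(\Lambda\ell^2n^{-c})=o_p(1).
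\]
With \eqref{eq:rows}, this shows $\|\wh\varphi_t-\varphi_t\|_n=o_p(1)$. The fourth moment bound gives $\bbP_n\varphi_t\varphi_t^\top-\Sigma_t=o_p(1)$, and hence $\wh\Sigma_t-\Sigma_t=o_p(1)$.

Finally, for $s=\min(T,t+\ell)$ and $\check\beta_s=0$, the pilot term is at most $B\max(\rho^{T-t},\rho^\ell)$. This is $o(n^{-1/2})$ under \eqref{eq:followup}. \hfill$\square$

\medskip
\noindent\textbf{Proof of Remark 1.}
For a unit vector $v$, write $v^\top\varphi_t=\sum_u\xi_u\eps_u$, where $\xi_u$ is a function of $F_u$ and sums run over $t_0<u\le s$. Apply the identity $L_tG_*b=b_t$ with $b_t=v$ and all other components zero. This gives
\[
1=\sum_{u\ge t}\gamma^{u-t}E(\xi_uv^\top D_t)\le B(1-\gamma^2)^{-1/2}\Big(\sum_uE\xi_u^2\Big)^{1/2}.
\]
Conditioning on everything except the measurement errors gives $v^\top\Sigma_tv\ge\sigma^2\sum_uE\xi_u^2$. The two inequalities give the bound. \hfill$\square$

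\medskip
\noindent\textbf{Proof of Theorem \ref{thm:minimax}.}

\noindent\textbf{Step 1}: Upper bounds.
The matrix $\wh J_s$ is an average of bounded terms, and the eigenvalues of its mean are at least $p_a^2/B$. By \eqref{eq:dmlrem}, the summand in \eqref{eq:dml} at $\beta_{0s}$ has mean of norm at most $Br_{\pi s}r_{hs}$ and bounded second moment. Hence $\wt\beta_s-\beta_{0s}=O_p(n^{-1/2}+r_{\pi s}r_{hs})$.

Now let $\gamma>\gamma_*$, and let $s$ attain the minimum in $\mathcal R_t$. If $s=t$, use $\wt\beta_t$. If $t<s\le t+\ell$, use $\wh\beta^{\rm loc}_t$ with pilot $\wt\beta_s$. If $s>t+\ell$, use $\wh\beta^{\rm loc}_t$ with the zero pilot at time $t+\ell$. The bound above and \eqref{eq:expansion} give error $O_p(\mathcal R_t)$ in each case. These bounds hold along arbitrary sequences, so they are uniform.

\smallskip
\noindent\textbf{Step 2}: A compensating policy.
Let $d=1$, and put
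\[
\kappa=(p-p_a)/2,\qquad\Delta=\kappa\min_{t\le s\le T}\rho^{s-t}r_{\pi s}r_{hs}.
\]
Set $b_u=0$ for $u<t$, $b_t=\Delta$, and $b_u=\gamma x_{u-1}/q$ for $u>t$, where $x_u=\sum_{k\le u}\gamma^{u-k}b_k$. Then $x_u=\Delta\rho^{-(u-t)}$ for $u\ge t$. So, for every $u$,
\begin{equation}\label{eq:bsmall}
0\le b_u\le x_u\le\kappa\, r_{\pi u}r_{hu}.
\end{equation}
Let $C_u=\sum_{k<u}\gamma^{u-k}b_kA_k$, which lies in $[0,qb_u]$. Define $e_u=1-p$ for $u\le t$ and $e_u=1-p-C_u/b_u$ for $u>t$. Then $e_u$ is a function of $\bar A_{u-1}$ with values in $[p,1-p]$, and
\begin{equation}\label{eq:comp}
C_u+b_ue_u=(1-p)b_u .
\end{equation}

In all the distributions below, $U_u=(e_u,V_u)$, where $V_u$ is uniform on $[0,1)$ and independent of the past. The potential outcomes take values $\pm1$ and are drawn independently of $A_u$ given $H_u$. We take $\wh\pi_u=e_u$ and $\wh h_u=0$.

Under $P_0$, let $\pi_{0u}=e_u$ and $E\{Y_u(a)\mid H_u\}=0$. Then $P_0\in\mathcal P(\wh\eta)$, with $\beta_0=0$.

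\smallskip
\noindent\textbf{Step 3}: Alternatives with $\beta_{0t}=\Delta$.
Divide $[0,1)$ into $N$ equal intervals. For each time $u$ and each interval, choose a sign. Let $\lambda_u$ equal that sign on the left half of the interval and its negative on the right half, so that $E\lambda_u(V_u)=0$. Put $\alpha_u=\kappa r_{\pi u}$ and $\theta_u=b_ue_u(1-e_u)/\alpha_u$. Define $P_\lambda$ by
\[
\pi_{0u}=e_u+\alpha_u\lambda_u(V_u),\qquad E\{Y_u(a)\mid H_u\}=b_u(a-e_u)-\theta_u\lambda_u(V_u).
\]
By \eqref{eq:bsmall}, $b_u$ and $\theta_u$ are at most $r_{hu}/4$, so these means lie in $[-1/2,1/2]$.

We check that $P_\lambda\in\mathcal P(\wh\eta)$. Conditions 1 and 2 hold by construction. Condition 5(a) holds because $P(A_u=1\mid\bar A_{u-1})=e_u$. By \eqref{eq:comp},
\[
E\{Y_u(a)\mid\bar A_{u-1}\}=b_u(a-e_u)=-(1-p)b_u+C_u+ab_u .
\]
So model \eqref{eq:model} holds with $\beta_0=b$ and constant $f_{0u}$. Next, $E(R_u\mid H_u,A_u)=-(1-p)b_u-\theta_u\lambda_u(V_u)$ is a function of $U_u$. Thus \eqref{eq:h} gives $h_{0u}=-b_ue_u-\theta_u\lambda_u(V_u)$. It follows that $|\wh h_u-h_{0u}|\le r_{hu}$ and $|\wh\pi_u-\pi_{0u}|\le r_{\pi u}$. Finally, $|\eps_u|\le2$, $|W_u|\le2$ and $|b_u|\le1$. The remaining conditions are trivial for $d=1$, with $\cS_n$ the constants.

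\smallskip
\noindent\textbf{Step 4}: The alternatives cannot be distinguished from $P_0$.
The likelihood ratio of $P_\lambda^n$ to $P_0^n$ is a product over subjects and times. With indices suppressed, each factor is
\[
\Big\{1+\frac{\alpha\lambda(A-e)}{e(1-e)}\Big\}\big[1+Y\{b(A-e)-\theta\lambda\}\big].
\]
Its average over $\lambda=\pm1$ is
\[
1+Y(A-e)\Big\{b-\frac{\alpha\theta}{e(1-e)}\Big\}=1 .
\]
Let $\bar P$ be the mixture of the $P_\lambda^n$ over independent fair signs. Consider the event that, at every time, the $n$ values of $V_u$ fall in distinct intervals. For data in this event, the values of $\lambda$ in the different factors are independent fair signs, so $d\bar P/dP_0^n=1$. The complement has probability at most $Tn^2/N$ under both laws. Taking $N\ge3Tn^2$ makes their total variation distance at most $1/3$. For any estimator $\wh b$,
\[
P_0^n(|\wh b|\ge\Delta/2)+\bar P(|\wh b-\Delta|\ge\Delta/2)\ge2/3 .
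\]
Thus, under some member of $\mathcal P(\wh\eta)$, the error is at least $\Delta/2$ with probability at least $1/3$.

\smallskip
\noindent\textbf{Step 5}: The parametric term.
Let $\Delta'=\{(1-\gamma^2)/(9n)\}^{1/2}$. Let $P_1$ have the treatment policy of $P_0$. Let its outcome means given $H_u$ be the right side of \eqref{eq:model}, with $f_{0u}=0$, $\beta_{0t}=\Delta'$ and all other effects zero. Then $|h_{0u}|\le\Delta'\le r_{hu}$, so $P_1\in\mathcal P(\wh\eta)$.

A sign with mean $\mu$ has Kullback--Leibler divergence at most $\mu^2$ from a fair sign. By the chain rule, the divergence of $P_1^n$ from $P_0^n$ is at most $n\Delta'^2/(1-\gamma^2)=1/9$. Pinsker's inequality bounds the total variation distance by $1/3$. As in Step 4, the error is at least $\Delta'/2$ with probability at least $1/3$ under $P_0$ or $P_1$. Since $\max(\Delta,\Delta')/2\ge c\,\mathcal R_t$ for a constant $c$ depending only on $(\gamma,p,p_a)$, part (ii) follows. \hfill$\square$

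\end{document}
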